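# The Multi-Label Teaching Dimension of Linear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhu determined how many training items make a regularized linear classifier output one prescribed parameter. We ask how many are needed when $k$ classifiers, each with its own target, are trained on the same inputs with separate labels. For homogeneous SVM and logistic regression, a covering linear program gives the answer to within $3k$ items. Apart from this additive term, any number of targets cost at most $K$ times as much as the hardest one alone, where $K\approx2.777$ for SVM and $K\approx1.385$ for logistic regression. Both constants are optimal, and it is NP-hard to approximate the teaching dimension within any smaller constant factor. In dimension $o(k/\log k)$ we also determine the worst-case teaching dimension asymptotically, for every regularization strength.

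## 1 Introduction

Suppose a teacher prepares one data set for several tasks. Each input carries $k$ binary labels, and a separate linear classifier is fitted to each label. The teacher wants every classifier to arrive at a prescribed target. How much of the teaching can be shared?

We begin with an example. Take SVMs in the plane with regularization coefficient $\lambda=100$. A target of unit norm requires exactly 100 items [9]. The two targets $(1,0)$ and $(0,1)$ together still require only 100: use 50 copies each of $(1,1)$ and $(1,-1)$, and label them by their $j$-th coordinate for learner $j$.

Now take three unit targets at mutual angles of $120^\circ$. The three scores $x^\top\theta_j$ of an input sum to zero, so no input lies on all three margins. Theorem 2 below shows that 150 items are necessary. They also suffice. Use 50 copies each of the inputs with scores $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$, label by the sign of the score, and split the labels evenly where the score is zero.

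Thus sharing is free for the first family and costs a factor $3/2$ for the second. One might expect this factor to grow without bound as targets are added. We show that, up to an additive $3k$, its supremum is $\pi/2$ in the plane, $2$ in three dimensions, and $2.777\ldots$ over all dimensions.

Table 1 collects the results. There $R$ is the largest target norm and $T$ is the teaching dimension of the hardest single target. The quantities $\tau$, $\rho$ and $K_d$ are defined in Sections 2 and 3.

| | ridge | SVM | logistic |
|---|---|---|---|
| hardest single target, $T$ [9] | $1$ | $\lceil\lambda R^2\rceil$ | $\lceil\lambda R^2/\tau\rceil$ |
| any family of $k$ targets | its rank | in $[\rho,\rho+3k]$ | in $[\rho,\rho+3k]$ |
| hardest family in $\mathbb R^d$ | $\min\{k,d\}$ | $\max\{k,K_dT\}^\dagger$ | $\max\{k,K_dT\}^\dagger$ |
| $K=\sup_dK_d$ | – | $\approx2.777$ | $\approx1.385$ |

*Table 1: Multi-label teaching dimension of homogeneous learners. ($\dagger$: up to a factor $1+o(1)$ as $k\to\infty$, if $d=o(k/\log k)$ or $k=o(T)$.)*

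## 2 Single-Target Teaching Dimension and its Limitations

Given items $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, possibly repeated, a learner returns the unique minimizer of

$$\sum_{i=1}^n\ell(y_ix_i^\top\theta)+\frac\lambda2\|\theta\|^2,$$

where $\lambda>0$. The loss is $\ell(t)=\max(1-t,0)$ for SVM and $\ell(t)=\log(1+e^{-t})$ for logistic regression. The minimizer is $\theta$ exactly when the KKT condition holds:

$$\lambda\theta=\sum_i y_ig_ix_i\quad\text{for some } g_i\in-\partial\ell(y_ix_i^\top\theta).\tag{1}$$

The set $-\partial\ell(t)$ consists of nonnegative numbers. Let $a(t)$ be its largest element, so $a(t)=\mathbf 1\{t\le1\}$ for SVM and $a(t)=1/(1+e^t)$ for logistic regression. We call

$$P_\theta(x,y)=y\,a(yx^\top\theta)\,x$$

the *pull* of an item. By (1), a training set teaches $\theta$ whenever its pulls sum to $\lambda\theta$.

Put $\psi(t)=t\,a(t)$ and $\varphi(z)=\psi(|z|)$. The function $\psi$ attains its maximum $\tau$ at a unique point $t_*$, and it is a continuous increasing bijection from $(-\infty,t_*]$ onto $(-\infty,\tau]$. For SVM, $\tau=t_*=1$. For logistic regression, $\tau\approx0.2785$ and $t_*=1+\tau$. Liu and Zhu [9, Corollaries 2 and 3] proved that the smallest teaching set for $\theta\neq0$ has $\lceil\lambda\|\theta\|^2/\tau\rceil$ items.

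Let $k,d\ge2$. A *family* $\Theta=(\theta_1,\dots,\theta_k)$ consists of nonzero, pairwise non-parallel targets in $\mathbb R^d$. In other words, the $k$ decision boundaries are distinct. A *teaching set* for $\Theta$ consists of inputs $x_1,\dots,x_n$ and labels $y_{ji}\in\{\pm1\}$ such that $(x_i,y_{ji})_{i\le n}$ teaches $\theta_j$ for every $j$. The least such $n$ is the *multi-label teaching dimension* $TD(\Theta)$. We write

$$R=\max_j\|\theta_j\|,\qquad T=\lceil\lambda R^2/\tau\rceil.$$

The single-target theory gives $TD(\Theta)\ge T$, but it gives no upper bound. Individual teaching sets cannot simply be concatenated, because an item meant for one learner also pulls on the others.

For ridge regression, whose labels are real, the problem is immediate. Each output lies in the span of the inputs, so $\operatorname{rank}\Theta$ items are necessary. An orthonormal basis $(x_i)$ of $\operatorname{span}\Theta$ with $y_{ji}=(1+\lambda)x_i^\top\theta_j$ attains this bound. From now on we consider the two classifiers, and all statements apply to both.

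## 3 Main Results

We first prove lower bounds, and then construct teaching sets that approach them. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and let $Z$ be a standard normal variable. Define

$$\tau_d=\sup_{s>0}\mathbb E\varphi(sU_1),\qquad \tau_\infty=\sup_{s>0}\mathbb E\varphi(sZ),\qquad K_d=\frac{\tau}{\tau_d},\qquad K=\frac\tau{\tau_\infty}.$$

For SVM, direct integration gives $K_2=\pi/2$, $K_3=2$ and

$$K=\min_{u>0}\frac{\sqrt{\pi u}}{1-e^{-u}}\approx2.777.$$

For logistic regression, numerical integration gives $K\approx1.385$. No proof uses these decimal values.

We write $\operatorname{dist}(X,X')$ for the Kolmogorov distance, the supremum distance between the distribution functions of $X$ and $X'$.

**Lemma 1.**

(a) $|\mathbb E\varphi(X)-\mathbb E\varphi(X')|\le4\operatorname{dist}(X,X')$.

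(b) The sequence $\tau_d$ is nonincreasing and converges to $\tau_\infty>0$.

(c) The supremum defining $\tau_d$ is attained at some $s_d\le C\sqrt d$. Moreover, $\mathbb E\varphi(s_dU^\top\theta)\ge\tau_d\|\theta\|$ whenever $\|\theta\|\le1$.

*Proof.* (a) We have $0\le\varphi\le1$, and each set $\{\varphi>u\}$ is a union of at most two intervals. Integrate over $u$.

(b) Every rotation-invariant random vector $X$ in $\mathbb R^d$ is a mixture of uniform distributions on spheres, so $\mathbb E\varphi(X_1)\le\tau_d$. Applying this to Gaussians and to projections of spheres gives $\tau_\infty\le\tau_{d+1}\le\tau_d$. Convergence follows from (a), because $\operatorname{dist}(\sqrt d\,U_1,Z)\to0$ and this distance is invariant under scaling.

(c) The function $s\mapsto\mathbb E\varphi(sU_1)$ is continuous and tends to zero at $0$ and $\infty$, so it has a maximizer. For $d\ge3$ the density of $U_1$ is at most $\sqrt d$. Hence $\tau_\infty\le\tau_d\le(\sqrt d/s_d)\int\varphi$, which bounds $s_d$. Finally, $a$ is nonincreasing, so $\varphi(rz)\ge r\varphi(z)$ for $0\le r\le1$. ∎

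We also use the following form of the VC theorem [11, Section 8.3]. For $m$ independent samples and a class of events of VC dimension $v$, the expected largest deviation between empirical and true probabilities is at most $C\sqrt{v/m}$. Boolean combinations of a bounded number of halfspaces in $\mathbb R^d$ have $v\le Cd$.

### 3.1 Lower Bounds on $TD(\Theta)$

Our first bound counts degrees of freedom. Binary labels supply none, so a typical family needs one item per learner, even in the plane.

**Theorem 1.** For every $\lambda$ and Lebesgue-almost every $\Theta\in\mathbb R^{kd}$, we have $TD(\Theta)\ge k$.

*Proof.* Fix $n<k$ and a label matrix. Consider the map $\mathbb R^{nd}\to\mathbb R^{kd}$ that sends the inputs to the $k$ learned parameters. For logistic regression it is smooth by the implicit function theorem, since each objective has Hessian at least $\lambda I$. For SVM it is semialgebraic by the Tarski–Seidenberg theorem, so its image has dimension at most $nd$. In both cases the image has measure zero. There are finitely many choices of $n$ and of the labels. ∎

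The second bound extends the strength-of-regularization argument of [9, Theorem 2]. Define

$$\rho(\Theta)=\inf\Big\{\sum_iw_i:\ \sum_iw_i\,\varphi(x_i^\top\theta_j)\ge\lambda\|\theta_j\|^2\ \text{ for all }j\Big\},\tag{2}$$

where the infimum is over finite lists of inputs $x_i\in\mathbb R^d$ and weights $w_i\ge0$. This value is finite and proportional to $\lambda$.

**Theorem 2.** For every family,

$$TD(\Theta)\ \ge\ \rho(\Theta)\ \ge\ \frac{\lambda\sum_j\|\theta_j\|^2}{\sup_x\sum_j\varphi(x^\top\theta_j)}.$$

*Proof.* If $g\in-\partial\ell(t)$, then $0\le g\le a(t)$, and so $tg\le\varphi(t)$. Taking the inner product of learner $j$'s condition (1) with $\theta_j$ gives

$$\lambda\|\theta_j\|^2\le\sum_i\varphi(x_i^\top\theta_j).$$

Thus a teaching set with unit weights is feasible in (2). Summing the constraints of (2) gives the second inequality. ∎

For the three targets in the introduction the denominator is 2, which gives the bound 150. The bound is largest when the targets are spread over a sphere.

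**Theorem 3.** For all $k,d,R$ there is a family of $k$ targets of norm $R$ such that, for every $\lambda$,

$$TD(\Theta)\ge\rho(\Theta)\ge\frac{\lambda R^2}{\tau_d+C\sqrt{d/k}}.$$

*Proof.* Draw the targets independently from the law of $RU$. Almost surely they form a family. By the VC theorem for halfspaces, some outcome has the following property: for every $x$, the empirical law of the scores $x^\top\theta_j$ is within distance $C\sqrt{d/k}$ of the law of $R\|x\|U_1$. By Lemma 1(a),

$$\frac1k\sum_j\varphi(x^\top\theta_j)\le\tau_d+C\sqrt{d/k}\quad\text{for all }x.$$

Now apply Theorem 2. ∎

### 3.2 The Teaching Dimension of an Arbitrary Family

Program (2) replaces the $d$ equations of each learner by one inequality. The discarded equations may be violated by amounts proportional to $\lambda$. Nevertheless, two additional items per learner repair all of them. We place these items far out along that learner's decision boundary, where the other learners barely notice them.

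**Proposition 1.** Every family has a teaching set with at most $\lfloor\rho(\Theta)\rfloor+3k$ items.

*Proof.* *Shared items.* Choose a feasible point of (2) with total weight less than $\lfloor\rho\rfloor+1$. Keep its inputs fixed and minimize over the weights. This linear program has $k$ constraints besides nonnegativity, so some optimum has at most $k$ positive weights.

Take $\lceil w_i\rceil$ copies of $x_i$, which gives at most $\lfloor\rho\rfloor+k$ items. For learner $j$, label each by the sign of $x_i^\top\theta_j$, breaking ties arbitrarily. Let $e_j$ be $\lambda\theta_j$ minus the total pull of these items on learner $j$. Feasibility gives $\theta_j^\top e_j\le0$.

*A pair with prescribed pull.* Let $B_j$ be the closed ball of radius $2\tau/R$ about $e_j$. Every $\xi\in B_j$ has $\theta_j^\top\xi\le2\tau$. We can therefore define continuous functions on $B_j$ by

$$t_j(\xi)=\psi^{-1}(\theta_j^\top\xi/2)\in(-\infty,t_*],\qquad p_j(\xi)=\frac{\xi}{2a(t_j(\xi))}.$$

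They satisfy $\theta_j^\top p_j(\xi)=t_j(\xi)$.

Since no two targets are parallel, there is $v_j\perp\theta_j$ with $\theta_l^\top v_j\ne0$ for all $l\ne j$. Given $\xi_j\in B_j$ and $M>0$, add the two inputs

$$p_j(\xi_j)\pm Mv_j.$$

Label both $+1$ for learner $j$. Both have margin $t_j(\xi_j)$, so their pulls on that learner sum to exactly $\xi_j$. For learner $l\neq j$, give them the respective labels $\pm\operatorname{sign}(\theta_l^\top v_j)$.

*Interference.* Let $E_l(\xi_1,\dots,\xi_k)$ be the total pull on learner $l$ from the pairs with $j\ne l$. Each of these items has margin $M|\theta_l^\top v_j|+O(1)$ and norm $O(M)$, uniformly on $B_1\times\dots\times B_k$. For SVM, $E_l$ therefore vanishes identically once $M$ is large. For logistic regression, it is continuous and tends uniformly to zero.

Fix $M$ so large that every $E_l$ is continuous and $\|E_l\|\le2\tau/R$. The map

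$$(\xi_l)_l\mapsto\big(e_l-E_l(\xi_1,\dots,\xi_k)\big)_l$$

sends $B_1\times\dots\times B_k$ into itself, so it has a fixed point by Brouwer's theorem. At this point the total pull on each learner $l$ is $\lambda\theta_l$. ∎

**Corollary 1.** Every family in $\mathbb R^d$ satisfies

$$\rho(\Theta)\le TD(\Theta)\le\rho(\Theta)+3k\le\frac{\lambda R^2}{\tau_d}+3k.$$

In particular,

$$T\le TD(\Theta)\le K_dT+3k\le KT+3k.$$

Neither $K_d$ (in dimension $d$) nor $K$ (over all dimensions) can be decreased, even if $3k$ is replaced by an arbitrary function of $k$ and $d$.

*Proof.* For the upper bounds it remains to show $\rho\le\lambda R^2/\tau_d$. Let $X=s_dU/R$. By Lemma 1(c),

$$\mathbb E\varphi(X^\top\theta_j)\ge\tau_d\|\theta_j\|/R\ge\tau_d\|\theta_j\|^2/R^2.$$

The mean of a bounded random vector in $\mathbb R^k$ lies in the convex hull of its range. So some finitely supported distribution has the same $k$ expectations. Multiplying its probabilities by $\lambda R^2/\tau_d$ gives a feasible point of (2).

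For optimality, use Theorem 3, letting first $\lambda\to\infty$ and then $k\to\infty$. Finally, $K_d\to K$ by Lemma 1(b). ∎

Thus $TD(\Theta)/\rho(\Theta)\to1$ as $\lambda\to\infty$ for every fixed family. By Theorem 1, an additive term of order $k$ is unavoidable.

### 3.3 The Teaching Dimension of the Hardest Family

Proposition 1 uses separate items to overcome the regularizer and to provide degrees of freedom. We now make the same items do both. The construction uses clusters of nearly identical inputs, in which each learner receives one exceptional label. That label lets the teacher adjust this learner without affecting the others to first order.

Such adjustments must be small. We therefore first show how to reduce a residual by choosing labels alone.

**Lemma 2.** For $r>0$ and $0<\eta\le1/2$, there is a list of at most $C(r+d\log(d/\eta))$ inputs $x_i$ with the following property. Whenever $\|\theta\|\le1$ and $\|e\|\le r$, some labels satisfy

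$$\Big\|e-\sum_iP_\theta(x_i,y_i)\Big\|\le\eta.$$

*Proof.* Let $u$ be uniform on $\{\pm1/4\}^d$, and let $\|\theta\|\le1=\|v\|$. The Paley–Zygmund inequality gives $\Pr(|u^\top v|\ge1/8)\ge3/16$. Chebyshev's inequality gives $\Pr(|u^\top\theta|>1)\le1/16$.

By the VC theorem there is an absolute integer $C_0\ge256$ with the following property. For every $m\ge m_0:=C_0d$, there are $u_1,\dots,u_m\in\{\pm1/4\}^d$ such that, for all such $\theta$ and $v$, at least $m/16$ indices satisfy

$$|u_i^\top\theta|\le1,\qquad|u_i^\top v|\ge1/8.$$

For $0<\beta\le1$, call $\beta u_1,\dots,\beta u_m$ a *block of scale $\beta$*. Let $I_i$ be the segment joining $P_\theta(\beta u_i,-1)$ to $P_\theta(\beta u_i,1)$. It contains $0$ and has length at most $\beta\sqrt d/2$. If $|u_i^\top\theta|\le1$, it also contains $\pm\beta u_i/4$, since $a(1)\ge1/4$. Hence the support function of $\sum_iI_i$ is at least $\beta m/512$ in every unit direction. So $\sum_i I_i$ contains the ball of that radius about the origin.

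Write a point of this ball as a sum of points of the $I_i$, choosing a vertex of the polytope of all such representations. At most $d$ of the chosen points are not endpoints. Round these independently to endpoints, preserving their means. The expected squared error is at most $d\cdot\beta^2d/16$. Thus the block can reduce any residual of norm at most $\beta m/512$ to one of norm at most

$$\frac{\beta d}4\le\frac\beta2\cdot\frac{m_0}{512}.$$

Use one block of scale 1 and size $\max\{m_0,\lceil512r\rceil\}$. Follow it by blocks of size $m_0$ and scales $1/2,1/4,\dots$, until the error bound is at most $\eta$. ∎

**Proposition 2.** Let $N=\max\{k,\lambda R^2/\tau_d\}$. Every family of $k$ targets in $\mathbb R^d$ with norms at most $R$ has a teaching set of size at most

$$N+CN^{2/3}(d\log N)^{1/3}.$$

*Proof.* If $d\log N>N$, this follows from the bound $4N$ in Corollary 1. Assume $d\log N\le N$. Replacing $(\theta_j,x,\lambda)$ by $(\theta_j/R,Rx,\lambda R^2)$, we may also assume $R=1$. Set

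$$m=\lceil N^{2/3}(d\log N)^{1/3}\rceil,\qquad q=\lceil N/m\rceil+1.$$

Then $d,m\le2N$ and $d\log N\le m$. Also $m(q-1)\ge N$ and $mq\le N+2m$. We construct a teaching set of size $mq+O(m)$.

*Step 1: cluster centers.* Draw $z_1,\dots,z_m$ independently from the law of $s_dU$. Independently for each $j$ and $b$, let $y_{jb}$ be $\operatorname{sign}(z_b^\top\theta_j)$ with probability $\alpha_j$, and the opposite sign otherwise.

By symmetry, $\mathbb EP_{\theta_j}(z_b,y_{jb})$ is a multiple of $\theta_j$, and the coefficient is affine in $\alpha_j$. This coefficient is nonpositive at $\alpha_j=0$. At $\alpha_j=1$ it is at least $\tau_d$, by Lemma 1(c). Since $\lambda/(mq)\le\tau_d$, we can choose $\alpha_j$ so that the mean pull is $\lambda\theta_j/(mq)$.

Each pull has norm at most $s_d$. So the norm of the sum of the $m$ centered pulls has expectation at most $s_d\sqrt m$. McDiarmid's inequality and a union bound give, with probability at least $3/4$,

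$$\Big\|\lambda\theta_j-q\sum_bP_{\theta_j}(z_b,y_{jb})\Big\|\le qs_d\sqrt m\big(1+\sqrt{2\log(4k)}\big)\le Cm\quad\text{for all }j.\tag{3}$$

The last inequality uses $q\le5N/m$ and $N\sqrt{d\log N}\le m^{3/2}$.

For $\gamma\le1/2$, the event $\big||z_b^\top\theta_j|-1\big|\le\gamma$ confines a copy of $U_1$ to two intervals of length at most $4\gamma$. Its probability is at most $C\sqrt{d\gamma}$. This follows from the density bound when $d\ge3$, and from the arcsine law when $d=2$. Taking $\gamma=cN^{-5}$, we have with probability at least $3/4$ that

$$\big||z_b^\top\theta_j|-1\big|>\gamma\quad\text{for all }j,b.\tag{4}$$

Fix an outcome satisfying (3) and (4).

*Step 2: exceptional labels.* Cluster $b$ consists of $q$ copies of $z_b$, each labeled $y_{jb}$ for learner $j$. Reserve one item in every cluster. Since $m(q-1)\ge k$, we can assign distinct unreserved items to the $k$ learners. Reverse learner $j$'s label on its own item. This changes its total pull by a vector of norm at most $2s_d$, so its residual still has norm at most $Cm$.

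*Step 3: reducing the residuals.* Choose $\eta=cN^{-6}$ small enough that

$$2k\eta\le\gamma,\qquad8(s_d+2)k^2\eta\le1.$$

Add the inputs of Lemma 2 with $r=Cm$. There are $O(m+d\log N)=O(m)$ of them. Label them separately for each learner, so that the remaining residuals $e_j$ satisfy $\|e_j\|\le\eta$.

*Step 4: removing the residuals.* For vectors $\xi_j$ of norm at most $2\eta$, move learner $j$'s item by $\xi_j$. Move each reserved item so that the displacements in its cluster sum to zero. All other items and all labels stay fixed. The displacements $\delta_i$ satisfy $\|\delta_i\|\le2k\eta\le\gamma$ and $\sum_i\|\delta_i\|\le4k\eta$.

The effect of reversing a label is

$$P_\theta(x,-y)-P_\theta(x,y)=-y\big(a(x^\top\theta)+a(-x^\top\theta)\big)x.$$

For logistic regression the factor in parentheses is identically 1. For SVM it is 1 or 2, and by (4) our displacements do not change it. Hence the total pull on learner $j$ changes by

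$$h_j\xi_j+E_j(\xi_1,\dots,\xi_k).$$

Here $h_j\in\{\pm1,\pm2\}$ is a constant, and $E_j$ is the change that would occur without the reversed label.

For SVM, (4) makes $P_{\theta_j}(\cdot,y_{jb})$ linear on the ball of radius $\gamma$ about $z_b$. Since displacements sum to zero in each cluster, $E_j=0$.

For logistic regression the first-order terms cancel for the same reason. As $|a'|\le1/4$ and $|a''|\le1$, the second derivative of $P_{\theta_j}(\cdot,y)$ at $x$ along $\delta$ has norm at most $(\|x\|+1)\|\delta\|^2$. Taylor's theorem gives

$$\|E_j\|\le\tfrac12(s_d+2)(4k\eta)^2\le\eta.$$

In both cases, $(\xi_j)_j\mapsto((e_j-E_j)/h_j)_j$ is a continuous self-map of a product of balls of radius $2\eta$. At a fixed point, which exists by Brouwer's theorem, every residual is zero. ∎

**Corollary 2.** Let $TD(k,d,R)$ be the largest teaching dimension of a family of $k$ targets in $\mathbb R^d$ with norms at most $R$. Let $k\to\infty$, with $d,\lambda,R$ depending arbitrarily on $k$. If $d=o(k/\log k)$ or $k=o(\lambda R^2)$, then

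$$TD(k,d,R)=(1+o(1))\max\Big\{k,\ \frac{\lambda R^2}{\tau_d}\Big\}.$$

Without either assumption, the ratio of $TD(k,d,R)$ to this maximum lies between $1-o(1)$ and $4$.

*Proof.* Theorem 1 gives the lower bound $k$. Next apply Theorem 3 inside a subspace of dimension $d'=\min\{d,\lfloor\sqrt k\rfloor\}$, noting that $\rho$ does not depend on the ambient space. We have $d'/k\to0$, and $\tau_{d'}-\tau_d\to0$ by Lemma 1(b). This gives the lower bound $(1-o(1))\lambda R^2/\tau_d$.

If $d=o(k/\log k)$, then $d\log N=o(N)$, and Proposition 2 gives the upper bound. The other upper bounds follow from Corollary 1. ∎

### 3.4 Inhomogeneous Learners

Homogeneity is essential to Corollary 1. Suppose the learners use scores $x^\top w+b$ with an unregularized offset $b$. A single target with $w\neq0$ then needs at most $2\lceil\lambda\|w\|^2/(2\tau)\rceil$ items, whatever its offset [9, Propositions 5 and 6]. For $k$ targets, the cost of sharing can grow like $k/d$.

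**Proposition 3.** Let $w_1,\dots,w_k$ be nonzero, and suppose that no $d+1$ of the hyperplanes $x^\top w_j+b_j=0$ have a common point. As $B\to\infty$, teaching the targets $(w_j,Bb_j)$ with shared inputs requires at least

$$\frac{\lambda\sum_j\|w_j\|^2}{d\tau+o(1)}$$

items.

*Proof.* The KKT condition now also includes $\sum_iy_{ji}g_{ji}=0$. As in Theorem 2, we obtain

$$\lambda\|w_j\|^2=\sum_iy_{ji}g_{ji}(x_i^\top w_j+Bb_j)\le\sum_i\varphi(x_i^\top w_j+Bb_j).$$

For each set $J$ of $d+1$ indices, the vector $(b_j)_{j\in J}$ has positive distance from the subspace $\{(x^\top w_j)_{j\in J}:x\in\mathbb R^d\}$. Hence there is $\kappa>0$ such that, at every $x$, all but at most $d$ scores have absolute value at least $\kappa B$. Therefore $\sum_j\varphi(x^\top w_j+Bb_j)\le d\tau+o(1)$ uniformly in $x$. Summing the displayed inequality over $j$ finishes the proof. ∎

## 4 Computing the Teaching Dimension Instead of Bounding It

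We return to homogeneous learners. For one target the teaching dimension has a closed form. An exact formula for families would have to decide the existence of Hadamard matrices.

**Proposition 4.** Suppose $\lambda\|\theta_j\|^2=n\tau$ for all $j$, where $n$ is an integer. Let $G$ be the Gram matrix of $\Theta$. Then $TD(\Theta)=n$ if and only if $\lambda G=\tau YY^\top$ for some $Y\in\{\pm1\}^{k\times n}$.

In particular, for SVM with $\lambda=k$, the standard basis of $\mathbb R^k$ has teaching dimension $k$ if and only if a Hadamard matrix of order $k$ exists.

*Proof.* We have $TD(\Theta)\ge T=n$. If $n$ items suffice, every item attains equality in the bound $tg\le\tau$ for every learner. This forces $x_i^\top\theta_j=t_*y_{ji}$ and $g_{ji}=\tau/t_*$. Taking the inner product of (1) with $\theta_l$ gives $\lambda G_{jl}=\tau\sum_iy_{ji}y_{li}$.

Conversely, suppose $\lambda G=\tau YY^\top$. The rows of $Y$ then satisfy the same linear relations as the targets. So there are $x_i\in\operatorname{span}\Theta$ with $x_i^\top\theta_j=t_*y_{ji}$ for all $j$. Their total pull on learner $j$ lies in $\operatorname{span}\Theta$ and has inner product $\lambda G_{jl}$ with each $\theta_l$. It therefore equals $\lambda\theta_j$. ∎

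We turn to approximation. When $k\le\varepsilon T$, Corollary 1 shows that $T$ estimates $TD(\Theta)$ within a factor $K+3\varepsilon$. This estimate ignores the directions of the targets, yet it is essentially the best efficient one.

**Theorem 4.** For every $\varepsilon>0$, it is NP-hard to approximate $TD(\Theta)$ within a factor $K-\varepsilon$, given a rational family $\Theta$ and an integer $\lambda$ in unary. This holds even for instances with $k\le\varepsilon T$.

We reduce from Smooth Label Cover. An instance consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[L]\to[L']$, one for each edge $e$ and endpoint $v$. An assignment $A:V\to[L]$ satisfies the edge $e=uv$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$.

We use the result of [6] in the form stated in [3, Theorem 2.1]. For all $\zeta,\gamma>0$ there are constants $L,L'$, and a constant $D$ depending only on $\zeta$, for which it is NP-hard to distinguish the following two cases:

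- (YES) Some assignment satisfies every edge.
- (NO) Every assignment satisfies less than a $\zeta$ fraction of the edges.

The instances moreover have three properties:

1. Every fiber of every $\pi_{ev}$ has at most $D$ elements.
2. For each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
3. For every $\delta>0$, any set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.

Following [3, 6], let $H$ be the space of all $(b_v)_{v\in V}\in(\mathbb R^L)^V$ satisfying

$$\sum_{i\in\pi_{eu}^{-1}(r)}b_u(i)=\sum_{i\in\pi_{ev}^{-1}(r)}b_v(i)\quad\text{for all }e=uv\in E,\ r\in[L'].\tag{5}$$

The teacher's inputs have no norm constraint, so we need a scale-free version of the decoding argument in those papers.

**Lemma 3.** For every $\delta\in(0,1)$ there are $\zeta,\gamma>0$ with the following property. In a NO instance, every $b\in H$ has fewer than $\delta|V|$ vertices with $\|b_v\|_\infty>\delta\|b_v\|_2$.

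*Proof.* Take $\zeta=\delta^6/64$, which fixes $D$. Then choose $\gamma$ with $\gamma(16D^2/\delta^2)^2\le\delta^2/4$.

Call the vertices in the statement *peaked*, and suppose there are at least $\delta|V|$ of them. For a peaked vertex $v$, put

$$A_v=\Big\{i:|b_v(i)|\ge\frac{\|b_v\|_\infty}{4D}\Big\},\qquad B_v=\Big\{i:|b_v(i)|\ge\frac{\|b_v\|_\infty}2\Big\}.$$

Then $|A_v|\le16D^2/\delta^2$ and $1\le|B_v|\le4/\delta^2$.

By property 2, at most $\delta^2|E|/4$ edges have a peaked endpoint $v$ for which $\pi_{ev}$ is not injective on $A_v$. By property 3, at least $\delta^2|E|/4$ edges therefore join two peaked vertices and have this injectivity at both ends.

Let $e=uv$ be such an edge, with $\|b_u\|_\infty\ge\|b_v\|_\infty$. Choose $i$ maximizing $|b_u(i)|$, and let $r=\pi_{eu}(i)$. The left side of (5) has absolute value at least $\frac34\|b_u\|_\infty$. On the right side, indices outside $A_v$ contribute at most $\frac14\|b_v\|_\infty$ in absolute value, and at most one index belongs to $A_v$. So such an index exists and lies in $B_v$.

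Now give each peaked vertex an independent uniform label from $B_v$. Each of the edges just considered is satisfied with probability at least $\delta^4/16$. Some assignment thus satisfies at least a $\delta^6/64=\zeta$ fraction of all edges, a contradiction. ∎

*Proof of Theorem 4.* Fix a small rational $\delta\in(0,\varepsilon)$, and take $\zeta,\gamma$ from Lemma 3.

*Equalizing the norms.* We need a dimension $d'$ and a finite set $S\subset\mathbb Q^{d'}$ of unit vectors, both depending only on $\delta$, such that for $u$ uniform on $S$,

$$\operatorname{dist}\big(u^\top x',\ \|x'\|Z/\sqrt{d'}\big)\le\delta\quad\text{for every }x'\in\mathbb R^{d'}.\tag{6}$$

For large $d'$, a large sample from the sphere satisfies (6) with $\delta/2$, as in the proof of Theorem 3. Rational points are dense on the sphere, and the Gaussian distribution function is Lipschitz. A sufficiently close rational approximation of the sample therefore satisfies (6).

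*The family.* Parametrize $H$ by a rational basis, as $x\mapsto b(x)$. For $v\in V$ and $\sigma\in\{\pm1\}^L$, define a rational vector $f_{v,\sigma}$ by

$$f_{v,\sigma}^\top x=\sigma^\top b_v(x).$$

Scale the basis so that $\|f_{v,\sigma}\|^2\le\delta$ for all $v$ and $\sigma$. Consider the list of targets

$$\theta_{v,\sigma,u}=(f_{v,\sigma},u),\qquad v\in V,\ \sigma\in\{\pm1\}^L,\ u\in S.$$

Their squared norms lie in $[1,1+\delta]$. Because $u$ is a unit vector, two parallel targets in the list are equal up to sign. Keep one from each such class, obtaining a family $\Theta$ of size $k$. Since $\varphi$ is even, the list and the family define the same program (2).

Set $\lambda=\lceil k/\delta\rceil$. The construction takes polynomial time, and $k\le\delta\lambda\le\varepsilon T$.

*YES instances.* Let $A$ satisfy every edge. Choose $x$ so that each $b_v(x)$ is $t_*$ times the $A(v)$-th standard basis vector; these vectors satisfy (5). The input $(x,0)$ has score $\pm t_*$ for every target, so $\rho\le(1+\delta)\lambda/\tau$. By Proposition 1 and $\tau\le1$,

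$$TD(\Theta)\le(1+4\delta)\lambda/\tau.$$

*NO instances.* Fix any input $(x,x')$. By Lemma 3, more than a $1-\delta$ fraction of the vertices have $\|b_v(x)\|_\infty\le\delta\|b_v(x)\|_2$. Fix such a vertex, and draw $\sigma$ and $u$ independently and uniformly.

By the Berry–Esseen theorem, $\sigma^\top b_v(x)$ is within Kolmogorov distance $C\delta$ of a centered Gaussian, possibly degenerate. This distance is subadditive under independent sums. By (6), the score $\sigma^\top b_v(x)+u^\top x'$ is therefore also within $C\delta$ of a centered Gaussian.

By Lemma 1(a), the mean of $\varphi$ at this vertex is at most $\tau_\infty+C\delta$. The remaining vertices contribute at most $\delta$ to the mean over the whole list. Summing the constraints of (2) over the list gives

$$TD(\Theta)\ge\rho(\Theta)\ge\frac{\lambda}{\tau_\infty+C\delta}.$$

The ratio of the two bounds tends to $\tau/\tau_\infty=K$ as $\delta\to0$. ∎

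## 5 Related Work

Teaching dimension originates with Goldman and Kearns [5] and Shinohara and Miyano [10]. The closest work to ours is that of Liu and Zhu [9], who treated one target. The use of KKT conditions, the constant $\tau$, and the projection argument behind Theorem 2 are theirs. A related threshold governs which parameters can be reached by data poisoning [7]. We know of no earlier upper bound on $TD(\Theta)$ for general families, and of no earlier lower bound beyond $T$.

Several papers consider many learners. Zhu, Liu and Lopes [15] study minimax teaching of diverse learners who receive one common training set. Yeo et al. [12] teach a common target to iterative learners with different initial states and learning rates. In our problem the learners are identical, while their targets and labels differ. Zhang et al. [13] allow a vector-valued target, but study the convergence of iterative nonparametric teaching.

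The model of shared inputs with $k$ labels appears in the work of Bun, Nissim and Stemmer [4] on private PAC learning. Zhang [14] determines exact recovery thresholds for weighted selection from a given data set in vector-valued least squares. Neither concerns the construction of teaching sets for classifiers.

Some of our techniques are borrowed. Rounding a vertex with at most $d$ fractional coordinates, as in Lemma 2, is a standard discrepancy argument [1, 2]. The repeated shrinking of a residual resembles the computation of Kashin representations [8]. The constant $K$ compares a two-point law with a Gaussian, as does the constant $\pi/2$ in the little Grothendieck inequality.

The subspace (5), the Berry–Esseen test and the decoding strategy in Lemma 3 come from Guruswami et al. [6] and Briët, Regev and Saket [3]. We adapt them by removing the norm constraint and equalizing the target norms. Proposition 1 then turns the resulting gap into a gap between sizes of exact teaching sets.

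## 6 Conclusion

Homogeneous linear classifiers can share nearly all of their teaching. The covering program (2) gives the cost of any family to within three items per learner. Beyond that additive term, the family costs at most $K$ times its hardest member. The same constant is the limit of efficient approximation, unless P = NP.

Some questions remain. When $d=\Omega(k/\log k)$ and $\lambda R^2=O(k)$, we know the worst case only within a factor $4+o(1)$. Proposition 1 uses inputs of large norm, and a bound on the inputs could change the answer for individual families. For learners with an offset we have proved only a lower bound.
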